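# A SHORT PROOF OF STONE'S THEOREMS ON LOG-SPLINE MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive continuous density on a compact interval is estimated by maximum likelihood from $n$ observations, its logarithm being modeled by a spline with $J$ coefficients. Stone (1990) showed that the estimate exists with probability tending to one and found the rates of convergence of the fitted coefficients, density, distribution function and quantile function. We derive these results from two elementary deterministic lemmas. The exponential in the likelihood equations is truncated, the truncated equations are read as a banded linear system, and the resulting bound shows that the truncation has no effect. Stone's bias bounds and normal limit theorems are proved as well. His condition $J=o(n^{1/2-\varepsilon})$ is relaxed throughout to $J\log J=o(n)$.

*AMS subject classifications.* Primary 62G07; secondary 62G20.

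*Key words and phrases.* Log-spline density estimate, moment matching, band matrices, truncation, uniform convergence.

## 1. Introduction.

Consider independent observations $Y_1,\dots,Y_n$ from a positive continuous density $f$ on $[0,1]$, and a $J$-dimensional space $\mathscr S$ of splines. Among the densities whose logarithms lie in $\mathscr S$, let $\hat f$ maximize the log-likelihood and let $f^*$ maximize its expectation. The main theorem of Stone (1990), his Theorem 2, says that $\hat f$ exists with probability tending to one and that $\hat f-f^*$ has order $\sqrt{J/n}$ in $L_2$ and $\sqrt{J\log(J)/n}$ in $L_\infty$. It also bounds the errors in the coefficients, and gives the rate $1/\sqrt n$ for the distribution and quantile functions. Three companion theorems treat bias and asymptotic normality.

The original proof of the main theorem takes twenty lemmas. It obtains a preliminary rate from a covering argument, improves that rate in $L_2$, passes to $L_\infty$ through third derivatives of the log-normalizing constant, and treats the distribution function by chaining. It also depends on the uniform bound for $f^*-f$, which is proved in a separate paper, Stone (1989).

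We work in $L_\infty$ from the start. Let $\mathbf B$ be the vector of B-splines, and look for the estimate in the form $\hat f=f^*e^s$ with $s=\mathbf u^{\mathsf T}\mathbf B$. The likelihood equations are

$$\int \mathbf B\,(e^s-1)f^*=\mathbf z,$$

where $\mathbf z$ is the centered sample mean of the vectors $\mathbf B(Y_i)$. They can be rewritten, with no remainder term, as

$$\Big(\int \mathbf B\mathbf B^{\mathsf T}w\Big)\mathbf u=\mathbf z,\qquad w=\frac{e^s-1}{s}\,f^*.$$

The matrix on the left is banded, and the entries of its inverse can be estimated from upper and lower bounds on $w$ alone. We force such bounds by freezing the ratio $(e^s-1)/s$ where $|s|>1$. The modified equations always have a solution, and when $\mathbf z$ is small this solution satisfies $|s|\le1$, so it solves the original equations too. This one step gives existence and a bound on each coefficient, from which both the $L_2$ and the $L_\infty$ rates follow. The same step gives the bias bound. For the distribution function, we test the likelihood equations against a monotone spline, which bounds the error by that of the empirical distribution function plus a local term.

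Several ingredients come from earlier work. The use of one deterministic perturbation lemma for both bias and sampling error follows Barron and Sheu (1991), whose lemma is set in the Euclidean norm and leads to Kullback–Leibler rates. Short concavity proofs of $L_2$ rates are given by Huang (2001) and Huang and Su (2021). For unpenalized splines these arguments assume $J^2/n\to0$, and they do not give the sharp uniform rate in Stone's theorem. Hou, Zhao, Li and van der Laan (2026) obtain uniform rates, up to logarithmic factors, for a different estimate with a penalty and data-dependent knots.

Lemma 1 below is the known decay of inverses of band matrices [Demko (1977)], and its proof is the simplest form of the polynomial approximation argument of Demko, Moss and Smith (1984). Decay of this kind underlies the uniform bounds for least-squares splines of de Boor (1976); see also Huang (2003). In regression, Cattaneo, Feng and Shigida (2024) prove uniform results for spline M-estimates. Up to logarithms, they assume $J^2/n\to0$ in general and $J/n\to0$ for smooth, strongly convex losses. Our truncation produces a criterion of the latter kind. Truncating a nonlinearity and then removing the truncation by an a priori bound is a standard device in differential equations. Letting the likelihood equations enforce the normalization goes back to Silverman (1982). Finally, Stone (1990) already tested against a spline close to an indicator in order to bound the bias of the distribution function. We take that spline to be monotone and apply it to the sampling error as well.

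Section 2 states the four theorems, numbered as in Stone (1990). The main theorem is completely proved in Sections 3 and 4, and the limit theorems in Sections 5 and 6. No result from the log-spline literature is assumed. We use three textbook properties of B-splines, Bernstein's inequality and the classical rate for the empirical distribution function. The limit theorems also use the Berry–Esseen and Donsker theorems.

## 2. Statement of results.

The density $f$ is positive and continuous on a compact interval, which we rescale to $[0,1]$. Its distribution and quantile functions are $F$ and $Q$, and $F^{\mathrm{emp}}$ is the empirical distribution function of the sample. Integrals with no indicated measure are with respect to Lebesgue measure, over $[0,1]$ unless limits are shown. For vectors, $|\cdot|$ is the Euclidean norm and $|\cdot|_\infty$ the maximum norm, and $\mathbf 1=(1,\dots,1)^{\mathsf T}$.

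Fix an integer $q\ge1$ and divide $[0,1]$ into $K=K_n$ equal cells, each closed on the left and the last also on the right. The space $\mathscr S$ consists of the functions that are polynomials of degree less than $q$ on every cell and, when $q\ge2$, have $q-2$ continuous derivatives. Its dimension is $J=K+q-1$, and we suppose that $J\ge2$. The letter $C$ denotes positive constants that may change from line to line. They depend only on $f$ and $q$, or in Lemmas 1 and 2 only on $M$ and $q$.

Let $t_j$ be the point of $[0,1]$ nearest to $(j-q)/K$, and put $h=q/K$, so that $t_{j+q}-t_j\le h\le C/J$. The B-spline basis $\mathbf B=(B_1,\dots,B_J)^{\mathsf T}$ of $\mathscr S$ has the following properties [de Boor (1978), Chapters IX–XI; DeVore and Lorentz (1993), Chapter 5].

- **(B1)** The $B_j$ are nonnegative and sum to 1, at most $q$ of them are nonzero at any point, and $B_j$ vanishes outside $[t_j,t_{j+q}]$. In particular, $\int B_j\le C/J$.
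- **(B2)** $C^{-1}|\mathbf u|^2\le J\int(\mathbf u^{\mathsf T}\mathbf B)^2\le C|\mathbf u|^2$ for $\mathbf u\in\mathbb R^J$, with $C$ depending only on $q$.
- **(B3)** Each partial sum $B_1+\dots+B_k$ is nonincreasing.

Put

$$c(\boldsymbol\theta)=\log\int\exp(\boldsymbol\theta^{\mathsf T}\mathbf B),\qquad f(\cdot\,;\boldsymbol\theta)=\exp\big(\boldsymbol\theta^{\mathsf T}\mathbf B-c(\boldsymbol\theta)\big).$$

As $\boldsymbol\theta$ ranges over $\Theta_0=\{\boldsymbol\theta:\mathbf 1^{\mathsf T}\boldsymbol\theta=0\}$, every density with logarithm in $\mathscr S$ is obtained exactly once. Let $\boldsymbol\theta^*\in\Theta_0$ maximize $\int f\log f(\cdot\,;\boldsymbol\theta)$; its existence and uniqueness are checked in Section 3. Let $\hat{\boldsymbol\theta}\in\Theta_0$ maximize $\sum_i\log f(Y_i;\boldsymbol\theta)$, when a maximum exists. The corresponding densities, distribution functions and quantile functions are written $f^*,F^*,Q^*$ and $\hat f,\hat F,\hat Q$. Finally, put

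$$\delta=\min_{s\in\mathscr S}\|s-\log f\|_\infty .$$

By (B1), the spline $\sum_j\log f(t_j)\,B_j$ differs from $\log f$ by at most the modulus of continuity of $\log f$ at $h$. Hence $\delta\to0$ as $K\to\infty$.

**THEOREM 1.** *For every $K$,*

$$\text{(i)}\ \ \|f^*-f\|_\infty\le C\delta,\qquad \text{(ii)}\ \ \|F^*-F\|_\infty\le C\delta/J,\qquad \text{(iii)}\ \ \|Q^*-Q\|_\infty\le C\delta/J.$$

In the remaining theorems we assume that

$$J\log J=o(n).\tag{1}$$

This is implied by Stone's assumption that $J=o(n^{1/2-\varepsilon})$ for some $\varepsilon>0$. The next result is the main theorem. It does not require that $J\to\infty$.

**THEOREM 2.** (i) *With probability tending to one, $\hat{\boldsymbol\theta}$ exists and is unique. Moreover,*

(ii) $|\hat{\boldsymbol\theta}-\boldsymbol\theta^*|=O_P(J/\sqrt n)$;

(iii) $|\hat{\boldsymbol\theta}-\boldsymbol\theta^*|_\infty=O_P(\sqrt{J\log(J)/n})$;

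(iv) $\|\hat f-f^*\|_2=O_P(\sqrt{J/n})$;

(v) $\|\hat f-f^*\|_\infty=O_P(\sqrt{J\log(J)/n})$;

(vi) $\|\hat F-F^*\|_\infty=O_P(1/\sqrt n)$;

(vii) $\|\hat Q-Q^*\|_\infty=O_P(1/\sqrt n)$.

Let $\mathbf H(\boldsymbol\theta)$ be the Hessian of $c$, which is the covariance matrix of $\mathbf B$ under $f(\cdot\,;\boldsymbol\theta)$. Let $\mathbf I(\boldsymbol\theta)^-$ be the Moore–Penrose inverse of the information matrix $\mathbf I(\boldsymbol\theta)=n\mathbf H(\boldsymbol\theta)$. The vectors

$$\mathbf G^*(y)=\mathbf B(y)-\int\mathbf Bf^*,\qquad \hat{\mathbf G}(y)=\mathbf B(y)-\int\mathbf B\hat f,\qquad \mathbf v_x=\int_0^x\mathbf G^*f^*$$

lie in $\Theta_0$. The delta method leads to the following definitions of asymptotic standard deviations and of the standard error:

$$\begin{aligned}
\mathrm{ASD}^2(\hat f(y))&=f^*(y)^2\,\mathbf G^*(y)^{\mathsf T}\mathbf I(\boldsymbol\theta^*)^-\mathbf G^*(y),\\
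\mathrm{SE}^2(\hat f(y))&=\hat f(y)^2\,\hat{\mathbf G}(y)^{\mathsf T}\mathbf I(\hat{\boldsymbol\theta})^-\hat{\mathbf G}(y),\\
\mathrm{ASD}^2(\hat F(x))&=\mathbf v_x^{\mathsf T}\mathbf I(\boldsymbol\theta^*)^-\mathbf v_x,\\
\mathrm{ASD}(\hat Q(p))&=\mathrm{ASD}(\hat F(x))/f^*(x)\quad\text{at }x=Q^*(p).
\end{aligned}$$

Below, $a\asymp b$ means that $a/b$ stays between two positive constants for large $n$. Uniform convergence in law means that the Kolmogorov distance to the limit tends to zero uniformly.

**THEOREM 3.** *If $J\to\infty$, then, uniformly for $0\le y\le1$,*

$$\mathrm{ASD}(\hat f(y))\asymp\sqrt{J/n},\qquad \frac{\mathrm{SE}(\hat f(y))}{\mathrm{ASD}(\hat f(y))}=1+o_P(1),\qquad \frac{\hat f(y)-f^*(y)}{\mathrm{ASD}(\hat f(y))}\Rightarrow N(0,1).$$

**THEOREM 4.** *If $J\to\infty$, then, uniformly for $x$ and $p$ in compact subsets of $(0,1)$,*

$$\frac{\mathrm{ASD}^2(\hat F(x))}{F(x)(1-F(x))/n}\to1,\qquad \frac{\hat F(x)-F^*(x)}{\mathrm{ASD}(\hat F(x))}\Rightarrow N(0,1),$$

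$$\frac{\mathrm{ASD}^2(\hat Q(p))}{p(1-p)/[nf(Q(p))^2]}\to1,\qquad \frac{\hat Q(p)-Q^*(p)}{\mathrm{ASD}(\hat Q(p))}\Rightarrow N(0,1).$$

The two denominators on the left are the variance of $F^{\mathrm{emp}}(x)$ and the asymptotic variance of the sample quantile. The proof of Theorem 4 also shows that

$$\|\hat F-F^{\mathrm{emp}}\|_\infty=o_P(1/\sqrt n)\quad\text{if } J\to\infty\text{ and }\delta/J=o(1/\sqrt n),\tag{2}$$

which Stone conjectured in his introduction. Giné and Nickl (2010) prove an analogous statement for linear spline projection estimates.

Like Stone's results, these extend to quasi-uniform partitions and to splines with fewer continuity constraints. Properties (B1)–(B3) then hold with $h=\max_j(t_{j+q}-t_j)$. The only additional step is given at the end of Section 3.

## 3. Proof of Theorem 1.

Say that a positive function $g$ *matches* a probability measure $\mu$ on $[0,1]$ if $\log g\in\mathscr S$ and

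$$\int sg=\int s\,d\mu,\qquad s\in\mathscr S.\tag{3}$$

Taking $s=1$ shows that such a $g$ is a density. If $g_1$ is any other density with logarithm in $\mathscr S$, then (3) and Jensen's inequality give

$$\int\log(g/g_1)\,d\mu=\int g\log(g/g_1)>0 .$$

So $g$ is the unique maximizer of $\int\log f(\cdot\,;\boldsymbol\theta)\,d\mu$. Conversely, differentiation in $\boldsymbol\theta$ shows that any maximizer matches $\mu$.

When $\mu=dF$, a maximizer exists. Indeed, a density $e^s$ that does at least as well as the uniform density has $\int sf\ge0$, so

$$\int|s|f\le2\int s^+f\le2\int e^sf\le2\|f\|_\infty,\tag{4}$$

and the maximization can be confined to a compact subset of $\mathscr S$. Thus $f^*$ is well defined and matches $dF$.

For a measurable weight function $w$, write $\boldsymbol\Gamma_w=\int\mathbf B\mathbf B^{\mathsf T}w$.

**LEMMA 1.** *For each $M\ge1$ there are constants $C$ and $\rho\in(0,1)$ such that, if $M^{-1}\le w\le M$, then the eigenvalues of $J\boldsymbol\Gamma_w$ lie in $[C^{-1},C]$ and*

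$$|(\boldsymbol\Gamma_w^{-1})_{jk}|\le CJ\rho^{|j-k|},\qquad 1\le j,k\le J.$$

PROOF. By (B2), the eigenvalues of $J\boldsymbol\Gamma_w$ lie in an interval $[a,b]$, where $0<a<b$ depend only on $M$ and $q$. So $\mathbf N=\mathrm{Id}-J\boldsymbol\Gamma_w/b$ has spectral norm at most $\lambda=1-a/b$, and $\boldsymbol\Gamma_w^{-1}=(J/b)\sum_{m\ge0}\mathbf N^m$. By (B1), $N_{jk}=0$ when $|j-k|>q$, and hence $(\mathbf N^m)_{jk}=0$ when $|j-k|>mq$. Therefore

$$|(\boldsymbol\Gamma_w^{-1})_{jk}|\le\frac Jb\sum_{m\ge|j-k|/q}\lambda^m\le\frac Ja\,\lambda^{|j-k|/q}.\qquad\square$$

The next lemma turns an approximate match into an exact one. The function $g_0$ in it need not be a density.

**LEMMA 2.** *For each $M\ge1$ there are constants $\eta>0$, $C$ and $\rho\in(0,1)$ with the following property. Let $\log g_0\in\mathscr S$ and $M^{-1}\le g_0\le M$, let $\mu$ be a probability measure on $[0,1]$, and put*

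$$\mathbf z=\int\mathbf B\,d\mu-\int\mathbf Bg_0 .$$

*If $J|\mathbf z|_\infty\le\eta$, then $\mu$ is matched by $g_0\exp(\mathbf u^{\mathsf T}\mathbf B)$ for a vector $\mathbf u$ satisfying*

$$|u_j|\le CJ\sum_k\rho^{|j-k|}|z_k|\quad(1\le j\le J),\qquad |\mathbf u|_\infty\le CJ|\mathbf z|_\infty\le1.\tag{5}$$

PROOF. Define $\omega(t)=(e^t-1)/t$ for $0<|t|\le1$ and $\omega(0)=1$. Extend $\omega$ by the constant $\omega(1)$ for $t>1$ and by $\omega(-1)$ for $t<-1$. Then $\omega$ is continuous and $\frac12\le\omega\le2$, so $\Phi(t)=\int_0^t\tau\,\omega(\tau)\,d\tau\ge t^2/4$ for all real $t$. By (B2), the continuously differentiable function

$$\mathbf u\mapsto\int\Phi(\mathbf u^{\mathsf T}\mathbf B)\,g_0-\mathbf u^{\mathsf T}\mathbf z$$

tends to infinity with $|\mathbf u|$. Let $\mathbf u$ be a minimizer and put $s=\mathbf u^{\mathsf T}\mathbf B$. The gradient vanishes at $\mathbf u$, so

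$$\int\mathbf B\,s\,\omega(s)\,g_0=\mathbf z.\tag{6}$$

This says that $\boldsymbol\Gamma_w\mathbf u=\mathbf z$ for the weight $w=\omega(s)g_0$, which lies between $(2M)^{-1}$ and $2M$. Lemma 1 gives the first bound in (5), and summing the geometric series gives $|\mathbf u|_\infty\le CJ|\mathbf z|_\infty$.

With this last constant, take $\eta=1/C$. Then $\|s\|_\infty\le|\mathbf u|_\infty\le1$ by (B1), so $s\,\omega(s)=e^s-1$. Equation (6) becomes $\int\mathbf B\,g_0e^s=\int\mathbf B\,d\mu$, which is (3). $\square$

To prove Theorem 1(i), choose $s_0\in\mathscr S$ with $\|s_0-\log f\|_\infty=\delta$, and take $g_0=e^{s_0}$ and $\mu=dF$. Since $\delta\le\|\log f\|_\infty$, we have $\|s_0\|_\infty\le2\|\log f\|_\infty$. Hence $\|g_0-f\|_\infty\le C\delta$, and $J|\mathbf z|_\infty\le C\delta$ by (B1). So Lemma 2 applies whenever $\delta$ is at most a certain constant $\delta_0>0$. The matching function is $f^*$, and (5) gives

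$$\|\log f^*-\log f\|_\infty\le C\delta.\tag{7}$$

Only finitely many $K$ have $\delta>\delta_0$, so after $C$ is enlarged (7) holds for every $K$. As $\delta$ is bounded, (7) implies part (i), and also

$$C^{-1}\le f^*\le C.\tag{8}$$

For part (ii), let $0\le x\le1$ and put

$$s_x=\sum_{j:\,t_j\le x}B_j .$$

By (B3) and (B1), this spline is nonincreasing and

$$1_{[0,x]}\le s_x\le1_{[0,x+h]}\quad\text{on }[0,1].\tag{9}$$

Since $\int s_x(f^*-f)=0$, we get $|F^*(x)-F(x)|\le h\|f^*-f\|_\infty\le C\delta/J$.

Finally, let $f_1,f_2$ be positive densities with distribution functions $F_1,F_2$ and quantile functions $Q_1,Q_2$. From $F_1(Q_1(p))=p=F_2(Q_2(p))$ we get

$$\int_{Q_2(p)}^{Q_1(p)}f_1=(F_2-F_1)(Q_2(p)),\qquad\text{so that}\quad\|Q_1-Q_2\|_\infty\le\frac{\|F_1-F_2\|_\infty}{\inf f_1}.\tag{10}$$

Thus part (iii) follows from part (ii). $\square$

REMARK. For quasi-uniform partitions, infinitely many spaces may have $\delta>\delta_0$. Their cell lengths are bounded below, however. So (4) and the equivalence of norms on polynomials of degree less than $q$ bound $\|\log f^*\|_\infty$ uniformly over these spaces, and (7) again holds.

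## 4. Proof of Theorem 2.

We apply Lemma 2 with $g_0=f^*$, as (8) allows, and $\mu=dF^{\mathrm{emp}}$. Write $D=F^{\mathrm{emp}}-F$. Because $f^*$ matches $dF$,

$$z_j=\int B_j\,dD=\frac1n\sum_i\big[B_j(Y_i)-EB_j(Y_i)\big].$$

By (B1), the summands are bounded by 1 in absolute value and have variance at most $\sigma^2=C/J$. Hence

$$Ez_j^2\le\frac C{nJ}.\tag{11}$$

Bernstein's inequality [Hoeffding (1963)] states that $P(|z_j|\ge t)\le2\exp\{-nt^2/(2\sigma^2+2t/3)\}$. Put $r=\sqrt{J\log(J)/n}$, which tends to zero by (1). For fixed $A>0$ and $n$ so large that $Ar\le1$, the choice $t=Ar/J$ gives

$$P(J|\mathbf z|_\infty\ge Ar)\le2J^{1-A^2/C}.$$

Since $J\ge2$, it follows that

$$J|\mathbf z|_\infty=O_P(r).\tag{12}$$

**Part (i).** By (12), the event $\Omega=\{J|\mathbf z|_\infty\le\eta\}$ has probability tending to one. On $\Omega$, Lemma 2 provides a function that matches the empirical measure. So the maximum-likelihood estimate exists, is unique and is given by

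$$\hat f=f^*e^{\hat s},\qquad\hat s=\mathbf u^{\mathsf T}\mathbf B,$$

with $\mathbf u$ as in (5).

Off $\Omega$ we set $\mathbf u=\mathbf 0$ and $\hat{\boldsymbol\theta}=\boldsymbol\theta^*$. This convention affects none of the remaining assertions, and it makes (5) valid everywhere. Combining (5) with (12), and then with (11) and Minkowski's inequality, we obtain

$$|\mathbf u|_\infty=O_P(r),\qquad\max_jEu_j^2\le CJ/n.\tag{13}$$

**Parts (ii) and (iii).** Comparison of B-spline coefficients in $\hat s=\log\hat f-\log f^*$ shows that $\mathbf u$ and $\hat{\boldsymbol\theta}-\boldsymbol\theta^*$ differ by a multiple of $\mathbf 1$. Thus $\hat{\boldsymbol\theta}-\boldsymbol\theta^*=\mathbf u-\bar u\mathbf 1$, where $\bar u$ is the mean of the $u_j$. Consequently $|\hat{\boldsymbol\theta}-\boldsymbol\theta^*|\le|\mathbf u|$ and $|\hat{\boldsymbol\theta}-\boldsymbol\theta^*|_\infty\le2|\mathbf u|_\infty$, and both parts follow from (13).

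**Parts (iv) and (v).** By (B1), $\hat s(y)$ is a convex combination of the $u_j$ with nonrandom weights. So (13) gives

$$\|\hat s\|_\infty=O_P(r),\qquad\sup_yE\hat s(y)^2\le CJ/n.\tag{14}$$

Since $|\hat s|\le1$, we have $|\hat f-f^*|\le2f^*|\hat s|\le C|\hat s|$. Hence $E\|\hat f-f^*\|_2^2\le CJ/n$ and $\|\hat f-f^*\|_\infty=O_P(r)$.

**Parts (vi) and (vii).** On $\Omega$, matching gives $\int s_x(\hat f-f^*)=\int s_x\,dD$. By (9) and part (v), on this event

$$\sup_x\Big|\hat F(x)-F^*(x)-\int s_x\,dD\Big|\le h\|\hat f-f^*\|_\infty=O_P\Big(\sqrt{\frac{\log J}{nJ}}\Big).\tag{15}$$

Now write $s_x=\int_0^11_{\{s_x>\tau\}}\,d\tau$. Since $s_x$ is nonincreasing and satisfies (9), each set $\{s_x>\tau\}$ with $0<\tau<1$ is an interval that contains $[0,x]$ and is contained in $[0,x+h]$. Its measure under $dD$ is a value of $D$ on $[x,x+h]$ or a limit of such values. Hence

$$\inf_{[x,x+h]}D\ \le\ \int s_x\,dD\ \le\ \sup_{[x,x+h]}D.\tag{16}$$

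In particular, $|\int s_x\,dD|\le\|D\|_\infty$. The classical bound $\|D\|_\infty=O_P(1/\sqrt n)$ [see Dvoretzky, Kiefer and Wolfowitz (1956)] and (15) now give part (vi). Part (vii) follows from (8) and (10). $\square$

## 5. Proof of Theorem 3.

We first replace the generalized inverse by an ordinary one.

**LEMMA 3.** *If $g=f(\cdot\,;\boldsymbol\theta)$ and $\mathbf v\in\Theta_0$, then $n\,\mathbf v^{\mathsf T}\mathbf I(\boldsymbol\theta)^-\mathbf v=\mathbf v^{\mathsf T}\boldsymbol\Gamma_g^{-1}\mathbf v$.*

PROOF. Put $\mathbf m=\int\mathbf Bg=\boldsymbol\Gamma_g\mathbf 1$, so that $\mathbf H=\mathbf H(\boldsymbol\theta)=\boldsymbol\Gamma_g-\mathbf m\mathbf m^{\mathsf T}$. The vector $\mathbf a=\boldsymbol\Gamma_g^{-1}\mathbf v$ satisfies $\mathbf m^{\mathsf T}\mathbf a=\mathbf 1^{\mathsf T}\mathbf v=0$, and hence $\mathbf H\mathbf a=\mathbf v$. Therefore $\mathbf v^{\mathsf T}\mathbf H^-\mathbf v=\mathbf a^{\mathsf T}\mathbf H\mathbf a=\mathbf a^{\mathsf T}\mathbf v$. $\square$

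Let $\kappa_g(y)=\mathbf B(y)^{\mathsf T}\boldsymbol\Gamma_g^{-1}\mathbf B(y)$. Lemma 3 with $\mathbf v=\mathbf B(y)-\boldsymbol\Gamma_g\mathbf 1$ gives

$$n\,\mathrm{ASD}^2(\hat f(y))=f^*(y)^2\big[\kappa_{f^*}(y)-1\big],\qquad n\,\mathrm{SE}^2(\hat f(y))=\hat f(y)^2\big[\kappa_{\hat f}(y)-1\big].\tag{17}$$

By (B1), $1/q\le|\mathbf B(y)|^2\le1$. So $\kappa_{f^*}(y)\asymp J$ uniformly in $y$ by Lemma 1, and the first assertion follows because $J\to\infty$.

Next put $\epsilon=\|\hat s\|_\infty=o_P(1)$. Then $e^{-\epsilon}f^*\le\hat f\le e^\epsilon f^*$, so $e^{-\epsilon}\boldsymbol\Gamma_{f^*}\le\boldsymbol\Gamma_{\hat f}\le e^\epsilon\boldsymbol\Gamma_{f^*}$ as quadratic forms. Inversion gives $e^{-\epsilon}\le\kappa_{\hat f}/\kappa_{f^*}\le e^\epsilon$ on $[0,1]$. Together with (17), this proves the second assertion.

For the third, consider the spline $\psi_y=\mathbf B(y)^{\mathsf T}\boldsymbol\Gamma_{f^*}^{-1}\mathbf B$. Its definition, Lemma 1 and (B1) give

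$$\int\psi_y\,s\,f^*=s(y)\quad(s\in\mathscr S),\qquad\|\psi_y\|_\infty\le CJ,\qquad\int|\psi_y|\le C.\tag{18}$$

Let $R=e^{\hat s}-1-\hat s$, so that $0\le R\le\hat s^2$. On $\Omega$,

$$\int\psi_y\,dD=\int\psi_y(\hat f-f^*)=\hat s(y)+\int\psi_yRf^*,$$

and therefore

$$\frac{\hat f(y)-f^*(y)}{f^*(y)}=\int\psi_y\,dD+\Big[R(y)-\int\psi_yRf^*\Big].\tag{19}$$

By (14) and (18), the term in brackets has expected absolute value at most $CJ/n=o(\sqrt{J/n})$, uniformly in $y$.

The other term on the right of (19) is the centered sample mean of the variables $\psi_y(Y_i)$. By (3), (7) and (18),

$$E\psi_y(Y_1)=\int\psi_yf^*=1,\qquad E\psi_y(Y_1)^2=(1+O(\delta))\int\psi_y^2f^*=(1+O(\delta))\,\kappa_{f^*}(y).$$

Thus $\operatorname{var}\psi_y(Y_1)=(1+o(1))[\kappa_{f^*}(y)-1]\asymp J$, uniformly in $y$.

By the Berry–Esseen theorem [Feller (1971), Section XVI.5], a standardized sum of $n$ independent copies of a bounded centered variable $X$ is within Kolmogorov distance $3\|X\|_\infty/\sqrt{n\operatorname{var}X}$ of $N(0,1)$. Here this bound is $O(\sqrt{J/n})$ uniformly in $y$. The third assertion now follows from (17) and (19). $\square$

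## 6. Proof of Theorem 4.

Put $\chi_x=1_{[0,x]}-F^*(x)$, so that $\mathbf v_x=\int\mathbf B\chi_xf^*$. By Lemma 3,

$$n\,\mathrm{ASD}^2(\hat F(x))=\mathbf v_x^{\mathsf T}\boldsymbol\Gamma_{f^*}^{-1}\mathbf v_x ,$$

which is the squared norm of the orthogonal projection of $\chi_x$ onto $\mathscr S$ in $L_2(f^*)$. The squared norm of $\chi_x$ itself is $F^*(x)(1-F^*(x))$, and $s_x-F^*(x)$ belongs to $\mathscr S$. So Pythagoras' theorem, (8) and (9) give

$$0\le F^*(x)(1-F^*(x))-n\,\mathrm{ASD}^2(\hat F(x))\le\int(1_{[0,x]}-s_x)^2f^*\le C/J.\tag{20}$$

With Theorem 1(ii), this proves the first assertion.

By Donsker's theorem [Billingsley (1968), Section 16], $\sqrt nD$ converges weakly to a process with continuous paths. Since $h\to0$, it follows that

$$\sup_{|x-x'|\le h}|D(x)-D(x')|=o_P(1/\sqrt n).$$

Hence (15) and (16) give

$$\|\hat F-F^*-D\|_\infty=o_P(1/\sqrt n).\tag{21}$$

The variable $nD(x)$ is a centered binomial variable, so by the Berry–Esseen theorem it is asymptotically normal uniformly on compact subsets of $(0,1)$. The second assertion thus follows from (21) and the first. Also, (21) and Theorem 1(ii) imply (2).

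Finally, let $p$ range over a compact subset of $(0,1)$ and put $x=Q^*(p)$. By (8), $x$ stays in a fixed compact subset of $(0,1)$. By Theorem 1 and the uniform continuity of $f$, we have $f^*(x)\to f(Q(p))$ uniformly in $p$. Since $F^*(x)=p$, the third assertion follows from (20).

By (10),

$$\hat Q(p)-Q^*(p)=-\frac{\hat F(x)-F^*(x)}{\bar f},$$

where $\bar f$ is the average of $\hat f$ between $x$ and $\hat Q(p)$, taken to be $\hat f(x)$ if these points coincide. Theorems 1 and 2 give $\|\hat f-f\|_\infty=o_P(1)$ and $\|\hat Q-Q^*\|_\infty=o_P(1)$, so $\bar f/f^*(x)=1+o_P(1)$ uniformly in $p$. The fourth assertion therefore follows from the second. $\square$
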